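\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Def}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ts}{\tilde\sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}
\title{Compare with the nearer copy: A short proof of solution
diversification in graph matching matched filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Li, Johnson, Sussman, Priebe
and Lyzinski \cite{li}. The theorem concerns a random graph that holds two
overlapping noisy copies of a template. It states that once the node
similarities of the stronger copy are penalized, the matched filter objective
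is maximized at the weaker copy. We compare each candidate matching with
whichever copy is nearer to it. One count of vertex pairs and one geometric
series then eliminate every candidate other than the two copies, and these
two are compared directly. The only outside tool is McDiarmid's inequality.
The argument needs weaker hypotheses than the original, and it improves the
failure probability from $e^{-\omega(\log n)}$ to $e^{-\Omega(m)}$ for a
template on $m$ vertices and a background on $n$ vertices.
\end{abstract}

\begin{IEEEkeywords}
graph matching, subgraph detection, correlated random graphs, bounded
differences
\end{IEEEkeywords}

\section{Introduction}

Let $A$ and $B$ be the adjacency matrices of two simple graphs of equal
order. The Graph Matching Problem asks for a permutation matrix $P$ that
makes $A$ and $PBP^T$ disagree in as few entries as possible; see
\cite{conte} for a survey. In the subgraph version, $A$ is a \emph{template}
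on $m$ vertices, $B$ is a \emph{background} on $n>m$ vertices, and the task
is to find the placement of $A$ inside $B$ that fits best.

Sussman et al.\ \cite{sussman} reduced the second problem to the first by
padding the template, and proved that the resulting \emph{matched filter}
locates a single noisy copy. Pantazis et al.\ \cite{pantazis} carried the
method over to multiplex networks. For a single noiseless copy, Shiu, Cheng
and Wang \cite{shiu} recently found the sharp recovery threshold under a
density condition. To find several copies, Li et al.\ \cite{li} (see also the
dissertation \cite{thesis}) add node similarities to the objective and
discount those used by a match already found. Their main result,
\cite[Theorem 2]{li}, shows that this moves the optimum from a stronger copy
to a weaker one.

The only earlier proof of that result we have seen is the one in \cite{li}.
It compares every matching with the weaker copy. Matchings close to the
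stronger copy are then far from the target and yet almost as good, so a crude
union bound fails on them. The proof therefore tracks five vertex counts and
five pair counts, enumerates matchings by binary entropy estimates, and
bounds a triple sum in four asymptotic regimes.

Our starting point is that a matching is ruled out as soon as \emph{either}
copy beats it. A matching that differs from the nearer copy at $d$ vertices
loses order $dm$ in the edge term. This loss exceeds anything the
similarities can repay, and it is large enough for the crude union bound.
Hence the classification, the entropy estimates and the four regimes can all
be dropped.

Concentration followed by a union bound over the number of misplaced vertices
is the usual method for a single planted alignment; see
\cite{pedarsani,lfp,sussman}, and \cite{pantazis,li} for its use with
McDiarmid's inequality. The exceptional role of transposed vertices in pair
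counts is also familiar \cite{cullina}. What this note adds is the comparison
with the nearer copy, together with the count in Proposition \ref{prop:mean}
that treats both copies at once. No result of \cite{li} or \cite{sussman} is
used in the proof.

\subsection{Multiple Correlated Erd\H os--R\'enyi}

We describe the two-copy model of \cite[Section II-A]{li} by injections
rather than block matrices. The copies share $k$ vertices, where $0\le k<m$.
Put $h=m-k$, assume $n\ge m+h$, and define injections from
$[m]=\{1,\dots,m\}$ to $[n]$ by
\[
\sigma^*(i)=i,\qquad
\ts(i)=\begin{cases} m+i,& i\le h,\\ i,& i>h.\end{cases}
\]
These are the \emph{strong} and the \emph{weak} embedding. For an injection
$\sigma$ and an unordered pair $e=\{i,j\}$, write
$\sigma(e)=\{\sigma(i),\sigma(j)\}$.

\begin{Def}[Two-copy model \cite{li}]\label{def:model}
Let $0<p<1$ and $0<r_3<r_2<r_1<1$. The random graphs $A$ on $[m]$ and $B$ on
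$[n]$ have the following properties.
\begin{itemize}
\item[i.] Every edge indicator is Bernoulli$(p)$.
\item[ii.] If $e\subset\{h+1,\dots,m\}$, then $\sigma^*(e)=\ts(e)=e$ and
$\corr(A_e,B_e)=r_2$. For every other template pair $e$,
\[
\corr(A_e,B_{\sigma^*(e)})=r_1,\qquad \corr(A_e,B_{\ts(e)})=r_3 .
\]
\item[iii.] For each template pair $e$, group $A_e$, $B_{\sigma^*(e)}$ and
$B_{\ts(e)}$ into one \emph{bundle}, and let each remaining indicator of $B$
be a bundle by itself. The bundles are mutually independent.
\end{itemize}
\end{Def}

The joint law inside a bundle is otherwise arbitrary. Two points about our
reading of \cite{li} should be recorded. Item iii makes explicit the usual
convention for correlated Erd\H os--R\'enyi graphs, that different vertex
pairs are sampled independently; the concentration step in \cite{li} relies
on it too. Also, two lines of the correlation table in \cite{li} have index
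shifts that disagree with the block description of the weak copy given there.
We follow the block description, as the proof in \cite{li} does.

\subsection{Notations}

All parameters may depend on $n$, and the symbols $o,O,\omega,\Omega,\Theta$
refer to $n\to\infty$. Both $a\ll b$ and $b\gg a$ mean $a=o(b)$. We write
$\Pi_n$ for the set of $n\times n$ permutation matrices, $J_n$ for the
adjacency matrix of the complete graph on $[n]$, and $\oplus$ for the direct
sum of matrices. The Hamming distance between two injections is
$\dist(\sigma,\tau)=|\{i:\sigma(i)\ne\tau(i)\}|$. In particular,
$\dist(\sigma^*,\ts)=h$.

\section{Solution diversification}

Vertex features enter the objective through the following matrix.

\begin{Def}[Similarities and penalty \cite{li}]\label{def:sim}
The similarity matrix $S\in[0,1]^{m\times n}$ has independent entries. For
numbers $\mu_1>\mu_2>\mu_3>\mu_4$,
\[
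\E S_{ii}=\mu_1\ \ (i\le h),\qquad \E S_{ii}=\mu_2\ \ (i>h),\qquad
\E S_{i,m+i}=\mu_3\ \ (i\le h),
\]
and $\E S_{ij}=\mu_4$ in every remaining position. For
$\varepsilon\in[0,1]$, the penalized matrix $S^{(2,\varepsilon)}$ is obtained
by multiplying $S_{11},\dots,S_{mm}$ by $1-\varepsilon$.
\end{Def}

We do not require $S$ to be independent of the graphs. With the centered
padding $\tilde A=(2A-J_m)\oplus\mathbf 0_{n-m,n-m}$ and $\tilde B=2B-J_n$,
the penalized objective is
\[
\tilde f_{\varepsilon,1}(P,\lambda)=\tr(\tilde AP\tilde BP^T)
+\lambda\tr\big(S^{(2,\varepsilon)}P_{(1)}^T\big),\qquad P\in\Pi_n,
\]
where $\lambda>0$ and $P_{(1)}$ consists of the first $m$ rows of $P$. The
objective depends on $P$ only through the injection $\sigma:[m]\to[n]$ with
$P_{i,\sigma(i)}=1$. Expanding the traces, it equals
$f(\sigma)=f_E(\sigma)+\lambda f_F(\sigma)$, where
\begin{equation}\label{eq:f}
f_E(\sigma)=\sum_{e\in\binom{[m]}2}2(2A_e-1)(2B_{\sigma(e)}-1),\qquad
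f_F(\sigma)=\sum_{i=1}^m S^{(2,\varepsilon)}_{i,\sigma(i)} .
\end{equation}
Let $\widetilde\Pi$ be the set of those $P\in\Pi_n$ whose injection is $\ts$.

\subsection{Theoretical guarantee for down-weighting}

The theorem of Li et al.\ reads as follows.

\begin{thm}[{\cite[Theorem 2]{li}}]\label{thm:li}
In the setting of Definitions \ref{def:model} and \ref{def:sim}, suppose that
for some constant $\alpha\in[1/2,1)$:
\begin{itemize}
\item[i.] $m-k=\Theta(m)$ and $m^{1-\alpha}=\omega(\log^4n)$;
\item[ii.] $\lambda=m^\alpha$;
\item[iii.] $r_1-r_3\ll m^{\alpha-1}$, and each $r_j$ stays bounded away from
$0$ and $1$;
\item[iv.] each of $\mu_3-(1-\varepsilon)\mu_1$,
$(1-\varepsilon)\mu_2-\mu_4$ and $\mu_3-\mu_4$ is at least a positive
constant;
\item[v.] $p$ stays bounded away from $0$ and $1$.
\end{itemize}
Then
$\Prb\big(\argmax_{P\in\Pi_n}\tilde f_{\varepsilon,1}(P,\lambda)
\subset\widetilde\Pi\big)\ge1-e^{-\omega(\log n)}$.
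\end{thm}

We prove a version that keeps only the hypotheses our argument uses. Set
\[
c=4p(1-p)r_3\le1,\qquad \delta=r_1-r_3,\qquad
\gamma=\mu_3-(1-\varepsilon)\mu_1 .
\]

\begin{thm}\label{thm:main}
In the setting of Definitions \ref{def:model} and \ref{def:sim}, suppose that
\begin{itemize}
\item[a.] $h=\Theta(m)$ and $m\gg\log n$;
\item[b.] $1+\delta m\ll\lambda\ll m$;
\item[c.] $c$ and $\gamma$ are at least a positive constant.
\end{itemize}
Then
\[
\Prb\Big(\argmax_{P\in\Pi_n}\tilde f_{\varepsilon,1}(P,\lambda)
=\widetilde\Pi\Big)\ge1-e^{-\Omega(m)}-e^{-\Omega(\lambda^2)} .
\]
\end{thm}

The proof is in the Appendix. Theorem \ref{thm:li} follows at once: i gives
a, ii and iii give b, and iii--v give c. Moreover
$\lambda^2=m^{2\alpha}\ge m$, so the failure probability is $e^{-\Omega(m)}$,
which is $e^{-\omega(\log n)}$. This includes the endpoint $\alpha=1/2$.

Theorem \ref{thm:main} reaches templates of any order $m\gg\log n$, whereas
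condition i forces $m\gg\log^8n$. It also drops the requirement
$(1-\varepsilon)\mu_2>\mu_4$, so the full penalty $\varepsilon=1$ is allowed.
The edges alone hold the shared vertices in place.

\begin{rem}
The first step of the proof shows that every maximizer of $f$ is $\sigma^*$
or $\ts$. It does so on an event that is determined by the graphs, and all it
uses about the similarities is that they lie in $[0,1]$. With probability
$1-e^{-\Omega(m)}$, that conclusion therefore holds for all similarity
matrices in $[0,1]^{m\times n}$ at once. This covers matrices chosen
adversarially and matrices produced by repeated, data-dependent penalties.
\end{rem}

\section{Conclusion and discussion}

The two terms of the objective have separate roles in the proof. The edge
term narrows the search to the two embedded copies, and the penalized
similarities decide between them. As in \cite{li}, the result describes the
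exact maximizer and gives no guarantee for the Frank--Wolfe iteration used to
approximate it.

With three or more copies, the pattern of overlaps matters. Suppose that
three embeddings differ from a common injection $\sigma$ on three disjoint
sets of template vertices. Every pair avoids one of these sets, so $\sigma$
places every pair as one of the embeddings does, and the count in Proposition
\ref{prop:mean} has no analogue. It would be interesting to determine for
which overlap patterns the embedded copies are still the only possible
maximizers.

\begin{thebibliography}{10}

\bibitem{conte}
D.~Conte, P.~Foggia, C.~Sansone, and M.~Vento.
Thirty years of graph matching in pattern recognition.
\emph{Int. J. Pattern Recognit. Artif. Intell.}, 18(3):265--298, 2004.

\bibitem{cullina}
D.~Cullina and N.~Kiyavash.
Exact alignment recovery for correlated Erd\H os--R\'enyi graphs.
arXiv:1711.06783, 2017.

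\bibitem{thesis}
Z.~Li.
\emph{Extending Theories of the Graph Matching Problem and Its Variants}.
PhD thesis, University of Maryland, College Park, 2025.

\bibitem{li}
Z.~Li, B.~Johnson, D.~L. Sussman, C.~E. Priebe, and V.~Lyzinski.
Gotta match 'em all: Solution diversification in graph matching matched
filters. arXiv:2308.13451, 2023.

\bibitem{lfp}
V.~Lyzinski, D.~E. Fishkind, and C.~E. Priebe.
Seeded graph matching for correlated Erd\H os--R\'enyi graphs.
\emph{J. Mach. Learn. Res.}, 15, 2014. arXiv:1304.7844.

\bibitem{mcd}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics, 1989}, pages 148--188. Cambridge
University Press, 1989.

\bibitem{pantazis}
K.~Pantazis et al.
Multiplex graph matching matched filters.
\emph{Applied Network Science}, 7, 2022. arXiv:1908.02572.

\bibitem{pedarsani}
P.~Pedarsani and M.~Grossglauser.
On the privacy of anonymized networks.
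In \emph{Proc. 17th ACM SIGKDD}, pages 1235--1243, 2011.

\bibitem{shiu}
C.~H.~M. Shiu, H.~V. Cheng, and L.~Wang.
Information-theoretic limits on exact subgraph alignment problem.
arXiv:2601.05173, 2026.

\bibitem{sussman}
D.~L. Sussman, Y.~Park, C.~E. Priebe, and V.~Lyzinski.
Matched filters for noisy induced subgraph detection.
\emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 42(11):2887--2900, 2020.

\end{thebibliography}

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

We must show that, under a--c, the injection $\ts$ is the unique maximizer of
$f$ with probability at least $1-e^{-\Omega(m)}-e^{-\Omega(\lambda^2)}$. We
first bound the mean and the lower tail of a difference of edge terms. We
then apply these bounds twice, once to discard all injections other than the
two embeddings and once to discard $\sigma^*$.

Let $\tau$ be either of the embeddings $\sigma^*,\ts$, let $\tau'$ be the
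other, and let $\sigma\ne\tau$ be an injection. Write
\[
W=\{i:\sigma(i)\ne\tau(i)\},\quad W'=\{i:\sigma(i)\ne\tau'(i)\},\quad
d=|W|,\quad d'=|W'|,
\]
\[
D_E=f_E(\tau)-f_E(\sigma),\qquad D_F=f_F(\tau)-f_F(\sigma).
\]
Thus $f(\tau)-f(\sigma)=D_E+\lambda D_F$. Only the pairs that meet $W$
contribute to $D_E$, and there are at most $dm$ of them.

\begin{prop}\label{prop:mean}
$\E D_E\ge d\,[\,c(d'-3)-2\delta m\,]$.
\end{prop}

\begin{proof}
Call a pair $e$ \emph{lost} if $\sigma(e)$ is neither $\tau(e)$ nor
$\tau'(e)$. Consider $e=\{i,j\}$ with $i\in W$, $j\in W'$ and $j\ne i$.
If $\sigma(e)=\tau(e)$, then $\sigma(i)=\tau(j)$, because
$\sigma(i)\ne\tau(i)$. If $\sigma(e)=\tau'(e)$, then $\sigma(i)=\tau'(j)$,
because $\sigma(j)\ne\tau'(j)$. For fixed $i$, each of the equations
\[
j=i,\qquad \tau(j)=\sigma(i),\qquad \tau'(j)=\sigma(i)
\]
has at most one solution $j$. So each $i\in W$ lies in at least $d'-3$ lost
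pairs, and at least $d(d'-3)/2$ pairs are lost.

For Bernoulli$(p)$ variables $X$ and $Y$ we have
$\E(2X-1)(2Y-1)=(2p-1)^2+4p(1-p)\corr(X,Y)$. By \eqref{eq:f}, a pair $e$
therefore contributes
\[
8p(1-p)\big[\corr(A_e,B_{\tau(e)})-\corr(A_e,B_{\sigma(e)})\big]
\]
to $\E D_E$. The first correlation is at least $r_3$. The second is at most
$r_1$, and it is $0$ if $e$ is lost. Hence each lost pair contributes at
least $2c$, and each of the at most $dm$ other pairs meeting $W$ contributes
at least $-2\delta$.
\end{proof}

For the tail we use the following form of the bounded differences inequality.

\begin{thm}[McDiarmid \cite{mcd}]\label{thm:mcd}
Let $Z$ be a function of at most $N$ independent random elements, and suppose
that altering any one of them moves $Z$ by at most $b$. Then
$\Prb(Z\le\E Z-t)\le\exp\{-2t^2/(Nb^2)\}$ for all $t>0$.
\end{thm}

\begin{prop}\label{prop:tail}
$\Prb(D_E\le\E D_E-t)\le\exp\{-t^2/(576\,dm)\}$ for all $t>0$.
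\end{prop}

\begin{proof}
The contribution of a pair $e$ involves only the bundle of $A_e$ and the
bundle of $B_{\sigma(e)}$, so $D_E$ depends on at most $2dm$ bundles. By
injectivity, an edge indicator occurs in at most one summand of $f_E(\tau)$
and at most one of $f_E(\sigma)$. The summands are $\pm2$, so flipping the
indicator moves $D_E$ by at most $8$. A bundle holds at most three
indicators. Apply Theorem \ref{thm:mcd} with $N=2dm$ and $b=24$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $n$ be large. No threshold or constant below depends on $\sigma$.

\emph{Step 1: every other injection is beaten by the nearer embedding.}
Let $\sigma\notin\{\sigma^*,\ts\}$, and choose $\tau$ so that $d\le d'$. The
triangle inequality gives $d+d'\ge h$, so $d'\ge h/2$. The similarities lie
in $[0,1]$, so $D_F\ge-d$. Hence $f(\sigma)\ge f(\tau)$ forces
$D_E\le\lambda d$. On the other hand, Proposition \ref{prop:mean} gives
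\[
\E D_E-\lambda d\ \ge\ d\,[\,c(h/2-3)-2\delta m-\lambda\,]\ \ge\ cdh/4,
\]
since $ch=\Theta(m)$ and $3c+2\delta m+\lambda=o(m)$. By Proposition
\ref{prop:tail} with $t=cdh/4$, we have
$\Prb(D_E\le\lambda d)\le e^{-\xi dm}$ for a constant $\xi>0$.

At most $\binom md n^d\le n^{2d}$ injections lie at distance $d$ from a given
embedding. As $m\gg\log n$, the probability that some
$\sigma\notin\{\sigma^*,\ts\}$ maximizes $f$ is at most
\begin{equation}\label{eq:union}
2\sum_{d\ge1}\big(n^2e^{-\xi m}\big)^d=e^{-\Omega(m)} .
\end{equation}

\emph{Step 2: the weak embedding beats the strong one.}
Take $\tau=\ts$ and $\sigma=\sigma^*$, so that $d=h$ and $d'=0$. Proposition
\ref{prop:mean} and $1+\delta m\ll\lambda$ give
$\E D_E\ge-h(3+2\delta m)\ge-\lambda\gamma h/4$. By Proposition
\ref{prop:tail} with $t=\lambda\gamma h/4$,
\begin{equation}\label{eq:edge}
\Prb(D_E\le-\lambda\gamma h/2)\le e^{-\Omega(\lambda^2)} .
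\end{equation}
In $D_F$ the shared vertices cancel, leaving
$D_F=\sum_{i\le h}\big(S_{i,m+i}-(1-\varepsilon)S_{ii}\big)$, which has mean
$\gamma h$. Theorem \ref{thm:mcd} with $N=2h$ and $b=1$ gives
\begin{equation}\label{eq:feat}
\Prb(D_F\le\gamma h/2)\le e^{-\gamma^2h/4}=e^{-\Omega(m)} .
\end{equation}
Outside these two events, $f(\ts)-f(\sigma^*)=D_E+\lambda D_F>0$.

Adding \eqref{eq:union}, \eqref{eq:edge} and \eqref{eq:feat} shows that $\ts$
is the unique maximizer of $f$ with probability at least
$1-e^{-\Omega(m)}-e^{-\Omega(\lambda^2)}$.
\end{proof}

\end{document}
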